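# Optimal Dual Frames for Aggregated Tree Approximation on Affine Patches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive frame methods for nonlinear elliptic problems are compared with the best aggregated tree approximation of one coefficient vector of the solution. We ask whether a dual frame can be chosen so that this vector is approximated at the same rate as the function itself. We consider frames for $H_0^1(\Omega)$ made of spline wavelets of order $n$ on overlapping parallelepipeds in $\mathbb R^d$, $d\ge2$. If the patches have rational vertices, or if no two of them have parallel facets, we construct one dual frame that achieves this for all rates $s<(n-1)/d$.

In general the answer is arithmetic. For $n=2$ and two overlapping translates of the unit cube, such a dual frame exists if and only if every coordinate of the offset has a binary expansion that terminates or has bounded runs of equal digits. In the same setting, for almost every offset and every $s<1/d$, some function of rate $s$ has no coefficient vector of rate above $s/2$.

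For every frame of the above type, the construction also provides the projector postulated in Kappei's optimality theorem, for $s<\min\{\frac{n-1}{d},\frac{n-3/2}{d-1}\}$. The second bound cannot be raised in general.

**Mathematics Subject Classification:** 41A15, 41A17, 41A25, 42C15, 42C40, 65N55

**Key Words:** Wavelet frames, dual frames, aggregated trees, nonlinear approximation, Bernstein inequality, non-matching grids, far numbers

## 1 Introduction

A wavelet frame on a bounded domain is easily obtained by covering the domain with overlapping patches and collecting one wavelet basis from each patch. Adaptive solvers based on such frames were developed for linear problems in [4, 15, 17]. Kappei [9] extended them to semilinear equations, following the work of Cohen, Dahmen and DeVore [2] for bases. Since the evaluation of nonlinear terms requires structured index sets, he introduced *aggregated trees*, which consist of one tree per patch. His benchmark is the best aggregated tree approximation of a coefficient vector $\mathbf u$ of the solution $u$.

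For a Riesz basis, approximating $\mathbf u$ and approximating $u$ are equivalent. For a frame, $u$ has many coefficient vectors, and its best approximations from aggregated trees need not be truncations of any of them. This suggests the following question.

*Is there a dual frame whose coefficients attain, for every function, the best rate that aggregated trees can achieve for that function?*

We study it for spline wavelets of order $n$ on affine patches. If the patches have rational vertices, as in the usual covering of the L-shaped domain, or if no two have parallel facets, the answer is positive for all rates below the approximation order $(n-1)/d$ (Theorem 4.1). The customary dual frame, which splits $u$ by a fixed partition of unity [3, 9], does not achieve this in general (Remark 5.1). Our dual frame splits $u$ anew on every scale and assigns each kink to a patch whose grid can represent it.

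For translates of a cube the answer depends on the binary digits of the offsets. Theorem 6.1 gives a necessary and sufficient condition, provided no two patches merely touch. It covers all rates $s<1/d$ if $n=2$, and the rates between $\frac{n-5/2}{d-1}$ and $\frac{n-1}d$ if $n\ge3$. For $n=2$ and two cubes, almost every offset admits functions that lose at least half of their rate in *every* representation, and an explicit offset admits a function that loses all of it (Theorem 6.2).

These results also bear on a point left open in [9]. Theorem 6.2 of that paper assumes a projector $\mathbf Q$ along the kernel of the stiffness matrix that is compressible and bounded on the aggregated tree classes. We construct one for all our frames and all $s<\min\{\frac{n-1}d,\frac{n-3/2}{d-1}\}$, without a smooth partition of unity subordinate to the patches (Theorem 4.2). Above the second bound, such a projector may not exist. For trilinear wavelets on two cubes in $\mathbb R^3$ and $\frac14<s<\frac13$, it exists for every rational offset and for almost no offset.

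The relation between approximation rates and compressible representations was studied for abstract frames by Gribonval and Nielsen [7]. They reduce it to a Bernstein inequality and show that this inequality can be destroyed by arbitrarily small perturbations. Difficulties with inverse estimates for nonnested splines are treated in [10], and the ill-conditioning of nearly coincident overlay meshes is observed in [13]. Our arithmetic condition is the one Mei [11] used for dyadic BMO; see also [1].

The multilevel partition of unity and the two-level differences in Section 4 are taken from Dahmen, Dekel and Petrushev [5]. The deepening of a tree by a controlled number of generations follows [2], and exponents of the type $\frac{n-3/2}{d-1}$ are familiar from the compression of stiffness matrices [16]. The new ingredients are the local splitting of Section 3 and the lower bound of Section 5.

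Section 2 fixes the setting. Section 3 treats the local splitting of sums of splines, from which Section 4 builds the dual frames. Section 5 contains the lower bounds, and Section 6 combines both directions.

## 2 Aggregated Frames and Tree Approximation

### 2.1 The General Setting

Let $d,n\ge2$, $\square:=(0,1)^d$ and $\Omega=\bigcup_{i=1}^M\Omega_i$, where $\Omega_i=\kappa_i(\square)$ with invertible affine maps $\kappa_i$. Functions are extended by zero, and $H:=H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|_{L_2}$. Let $V_j$ be the space of splines of order $n$ (degree less than $n$) on $[0,1]$ that have simple knots in $2^{-j}\mathbb Z$ and vanish at $0$ and $1$. Let $V_{i,j}$ be the lift of $V_j^{\otimes d}$ to $\Omega_i$.

Patch $i$ carries wavelets $\psi_\lambda$, $\lambda\in L^{(i)}$, and $L$ is the disjoint union of the $L^{(i)}$. An index $\lambda\in L^{(i)}$ has a level $|\lambda|\ge j_0\ge0$ and a *reference cube* with center $x_\lambda$. The latter is the image under $\kappa_i$ of a dyadic cube of side $2^{-|\lambda|}$. Each reference cube carries at least one and at most boundedly many indices.

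**Assumption 2.1** *Throughout the paper we assume the following.*

(i) *$\{\psi_\lambda\}_{\lambda\in L^{(i)}}$ is a Riesz basis of $H_0^1(\Omega_i)$, and $\{2^{|\lambda|}\psi_\lambda\}_{\lambda\in L^{(i)}}$ is a Riesz basis of $L_2(\Omega_i)$. For $j>j_0$, the wavelets of patch $i$ with $|\lambda|<j$ span $V_{i,j}$.*

(ii) *The $\psi_\lambda$ and their $L_2(\Omega_i)$-biorthogonal functions $\tilde\psi_\lambda$ are supported in the balls $B(x_\lambda,C2^{-|\lambda|})$.*

(iii) *$H=\sum_iH_0^1(\Omega_i)$, that is, $\Psi:=\{\psi_\lambda\}_{\lambda\in L}$ is a frame for $H$.*

Bases with (i) and (ii) are obtained, for example, from [12]. Constants hidden in $\lesssim$ and $\eqsim$ may depend on the covering, the wavelets and the rates under discussion. By (i), (ii) and scaling,

$$\|\partial_k^{n-1}(\psi_\lambda\circ\kappa_i)\|_{L_\infty(\square)}\lesssim2^{|\lambda|(n-2+d/2)},\qquad\|\tilde\psi_\lambda\|_{L_1}\lesssim2^{|\lambda|(1-d/2)}.\tag{2.1}$$

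**Remark 2.1** *Condition (iii) holds whenever $\Omega$ is a Lipschitz domain.*

Proof: Let $d_i:=\operatorname{dist}(\cdot,\Omega_i^c)$. Given $x\in\Omega$, choose half-spaces $H_i\subset\Omega_i^c$, bounded by facet planes, with $d_i(x)=\operatorname{dist}(x,H_i)$. There are finitely many possible choices. If $\bigcap H_i\neq\emptyset$, Hoffman's error bound [8] gives $\operatorname{dist}(x,\bigcap H_i)\lesssim\max_id_i(x)$. Otherwise $\max_id_i(x)\gtrsim1$. Hence $\omega_i:=d_i/\sum_kd_k$ satisfies $|\nabla\omega_i|\lesssim1/\operatorname{dist}(\cdot,\Omega^c)$. By Hardy's inequality, $u\mapsto\omega_iu$ is bounded from $H$ to $H_0^1(\Omega_i)$. □

A vector $\mathbf v\in\ell_2(L)$ is a *representation* of $\mathbf v^T\Psi:=\sum v_\lambda\psi_\lambda$. We identify a *dual frame* with its analysis operator, a bounded linear map $\tilde F:H\to\ell_2(L)$ with $(\tilde Fu)^T\Psi=u$.

The stiffness matrix $\mathbf A$ of an elliptic form has the kernel $\{\mathbf v:\mathbf v^T\Psi=0\}$. A bounded projector on $\ell_2(L)$ with this kernel is called *admissible*. Every dual frame defines one by

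$$\mathbf Q\mathbf v:=\tilde F(\mathbf v^T\Psi).\tag{2.2}$$

Every admissible projector has this form, since it factors through $\ell_2(L)/\ker\mathbf A\cong H$ and $\mathbf v-\mathbf Q\mathbf v\in\ker\mathbf A$.

### 2.2 Approximation of Vectors and of Functions

An *aggregated tree* is a finite set of reference cubes that contains, with each cube of level greater than $j_0$, its parent in the same patch. Its size is the number of its cubes. Let $\sigma_N(\mathbf v)$ be the $\ell_2$-distance from $\mathbf v$ to the vectors supported on aggregated trees of size at most $N$. Let $\Sigma_N\subset H$ be the set of functions that these vectors represent. The classes $\mathcal A^s\subset\ell_2(L)$ and $\mathcal E^s\subset H$ are defined by the quasi-norms

$$\|\mathbf v\|_{\mathcal A^s}:=\sup_{N\ge0}(N+1)^s\sigma_N(\mathbf v),\qquad\|u\|_{\mathcal E^s}:=\sup_{N\ge0}(N+1)^s\operatorname{dist}_H(u,\Sigma_N).$$

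The first is the class $\mathcal A^s_{\mathcal{AT}}$ of [9]. Directly from the definition,

$$\|\mathbf v\|_{\mathcal A^r}\le\|\mathbf v\|_{\ell_2}^{1-r/s}\|\mathbf v\|_{\mathcal A^s}^{r/s},\qquad0<r<s.\tag{2.3}$$

**Definition 2.1** *A dual frame is called $s$-optimal if it maps $\mathcal E^s$ boundedly into $\mathcal A^s$.*

We always have $\|\mathbf v^T\Psi\|_{\mathcal E^s}\lesssim\|\mathbf v\|_{\mathcal A^s}$. An $s$-optimal dual frame therefore satisfies $\|\tilde Fu\|_{\mathcal A^s}\eqsim\|u\|_{\mathcal E^s}$, and its projector (2.2) is bounded on $\mathcal A^s$. Three exponents will occur:

$$\bar s:=\frac{n-1}d,\qquad s_0:=\frac{\max\{0,n-5/2\}}{d-1},\qquad s_1:=\frac{n-3/2}{d-1}.$$

We shall use the standard passage from Bernstein inequalities to approximation classes, cf. [6, Chapter 7].

**Lemma 2.1** *Let $0<s<r$, and let $\tilde F$ be a dual frame with projector $\mathbf Q$.*

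(i) *If $\|\mathbf c_m\|_{\mathcal A^r}\le q^m$ for $m\ge0$, with $0<q<1$, then $\|\sum_m\mathbf c_m\|_{\mathcal A^r}\le C(q,r)$.*

(ii) *If $\|\tilde Fv\|_{\mathcal A^r}\lesssim N^r\|v\|_H$ for all $N$ and $v\in\Sigma_N$, then $\tilde F$ is $s$-optimal.*

(iii) *If $\|\mathbf Q\mathbf v\|_{\mathcal A^r}\lesssim N^r\|\mathbf v\|_{\ell_2}$ whenever $\mathbf v$ is supported on an aggregated tree of size $N$, then $\mathbf Q$ is bounded on $\mathcal A^s$.*

Proof: (i) Choose $b\in(q^{1/r},1)$ and set $N_m:=\lfloor(1-b)b^m(N+1)\rfloor$. Then $\sum N_m\le N$, and so

$$\sigma_N\Big(\sum\mathbf c_m\Big)\le\sum\sigma_{N_m}(\mathbf c_m)\le(1-b)^{-r}(N+1)^{-r}\sum(qb^{-r})^m.$$

(ii) Let $\|u\|_{\mathcal E^s}=1$. Choose $v_k\in\Sigma_{2^k}$ with $\|u-v_k\|_H\lesssim2^{-ks}$, and put $v_{-1}:=0$. Then $\|\tilde F(v_k-v_{k-1})\|_{\mathcal A^r}\lesssim2^{k(r-s)}$, and (i) gives $\|\tilde Fv_J\|_{\mathcal A^r}\lesssim2^{J(r-s)}$. Hence

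$$\sigma_{2^J}(\tilde Fu)\le\sigma_{2^J}(\tilde Fv_J)+\|\tilde F(u-v_J)\|_{\ell_2}\lesssim2^{-Js}.$$

The same argument, applied to vectors, proves (iii). □

### 2.3 Counting Trees

Let $S$ be a finite set of objects $\mu$, each with a level $|\mu|\ge j_0$ and a position $x_\mu\in\mathbb R^d$. Let $\tau_\ell(S)$ be the least number of balls of radius $2^{-\ell}$ that cover $\{x_\mu:\mu\in S,\ |\mu|\ge\ell\}$, and put $\tau(S):=\sum_{\ell\ge j_0}\tau_\ell(S)$.

**Lemma 2.2** (i) *For $S\subset L$, the smallest aggregated tree containing the cubes of $S$ has size $\eqsim\tau(S)$.*

(ii) *Let $m\ge0$. Suppose that for every $\mu'\in S'$ there is $\mu\in S$ with $|\mu'|\le|\mu|+m$ and $|x_\mu-x_{\mu'}|\lesssim2^{-\min\{|\mu|,|\mu'|\}}$. Then $\tau(S')\lesssim2^{md}\tau(S)$.*

Proof: (i) A reference cube of level $\ell$ is covered by boundedly many balls of radius $2^{-\ell}$, and such a ball meets boundedly many of these cubes. So the tree has $\eqsim\tau_\ell(S)$ cubes on level $\ell$.

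(ii) With $\ell':=\max\{\ell-m,j_0\}$ we have $\tau_\ell(S')\lesssim2^{(\ell-\ell')d}\tau_{\ell'}(S)$. Now sum over $\ell$. □

## 3 Local Splitting of Sums of Splines

### 3.1 Separated and Transversal Coverings

We treat two choices of knots in parallel:

- the *full knots* $Z_j:=2^{-j}\mathbb Z\cap[0,1]$;
- the *reduced knots* $Z_j:=\{0,1\}$.

Let $t_{i,k}(x)$ be the $k$-th coordinate of $\kappa_i^{-1}(x)$. The *planes of patch $i$ on level $j$* are the hyperplanes $\{t_{i,k}=\zeta\}$, $\zeta\in Z_j$, labelled by $(i,k,\zeta)$. An open ball *sees* such a plane if it meets the plane and also meets $\Omega_i$.

**Definition 3.1** *The knots are separated if there is $c>0$ such that, for all $j\ge j_0$, the planes of level $j$ seen by any ball of radius $c2^{-j}$ have a common point. The covering is separated if the full knots are separated. It is transversal if no two different patches have parallel facets.*

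A real number $\vartheta$ is *dyadic* if $2^j\vartheta\in\mathbb Z$ for some $j$. It is *far* if $\inf_{j\ge0}\operatorname{dist}(2^j\vartheta,\mathbb Z)>0$. The far numbers are those whose binary expansion has bounded runs of equal digits. They include all non-dyadic rationals and form a null set [1, Section 2].

**Lemma 3.1** (i) *The reduced knots are always separated.*

(ii) *If all patches have rational vertices, the covering is separated.*

(iii) *Let $\Omega_i=\theta_i+\square$. If all coordinates of $\theta_i-\theta_{i'}$ are dyadic or far whenever $\bar\Omega_i\cap\bar\Omega_{i'}\ne\emptyset$, the covering is separated.*

Proof: If finitely many planes $\{a_l\cdot x=b_l\}$ have no common point, then some $d+1$ or fewer of them have none. For these there is a vector $(k_l)$ with $\sum k_la_l=0$ and $\sum k_lb_l\ne0$. For every $x$,

$$\Big|\sum k_l(a_l\cdot x-b_l)\Big|=\Big|\sum k_lb_l\Big|.$$

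In (i) only finitely many families occur, so one of the planes has distance $\gtrsim1$ from $x$. In (ii) the $a_l$ belong to a finite set of rational vectors, and $b_l\in q^{-1}2^{-j}\mathbb Z$ with a fixed integer $q$. We may take $(k_l)$ from a finite list of integer vectors, so one of the planes has distance $\gtrsim2^{-j}$ from $x$.

In (iii), patches that meet a sufficiently small ball have intersecting closures. By hypothesis, two parallel planes of level $j$ of such patches coincide or have distance $\gtrsim2^{-j}$. For small $c$, the ball therefore sees at most one hyperplane orthogonal to each axis. □

### 3.2 The Splitting

For an open interval $I$, let $W_j(I)$ consist of the continuous functions on $I$ that vanish outside $(0,1)$ and, on $I\cap(0,1)$, are splines of order $n$ with simple knots in $Z_j$. For an open ball $B$ we define spaces of functions on $B$ by

$$Y_{i,j}(B):=\operatorname{span}\Big\{\prod_{k=1}^df_k\circ t_{i,k}:\ f_k\in W_j(t_{i,k}(B))\Big\},\qquad Y_j(B):=\sum_{i=1}^MY_{i,j}(B).$$

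We set $Y_{j_0-1}(B):=\{0\}$. Then

$$Y_{j'}(B')|_B\subset Y_j(B)\qquad\text{for }B\subset B',\ j'\le j.\tag{3.1}$$

For the full knots, $V_{i,j}|_B\subset Y_{i,j}(B)$.

**Lemma 3.2** *Let the knots be separated or the covering be transversal. Then there is $\rho\in(0,1]$ with the following property. For all $j\ge j_0$ and $x\in\mathbb R^d$ there are a ball $B=B(x,h)$, $\rho2^{-j}\le h\le2^{-j}$, and linear maps $R_i:Y_j(B)\to Y_{i,j}(B)$ with $\sum_iR_i=\mathrm{id}$ such that, off the planes of patch $i$,*

$$|\nabla^mR_iy|\lesssim2^{j(m+d/2)}\|y\|_{L_2(B)},\qquad0\le m\le n.\tag{3.2}$$

Proof: Choose $c\le1$ so small that a ball of radius $c2^{-j}$ meets at most one plane of level $j$ for each pair $(i,k)$. In the separated case, let $c$ also be as in Definition 3.1. The planes have finitely many normal directions. Hence there is $\Gamma\ge1$ such that planes which have a common point and lie within distance $h$ of $x$ have a common point within distance $\Gamma h$ of $x$.

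Put $h_m:=c2^{-j}(2\Gamma)^{-m}$. The ball $B(x,h_0)$ sees at most $Md$ planes. So for some $m\le Md$, the balls $B:=B(x,h_m)$ and $B(x,h_{m+1})$ see the same planes. Those of patch $i$ have linearly independent normals, and thus pass through a point $z_i$ with $|z_i-x|\le h_m/2$. In the separated case we choose $z_1=\dots=z_M$.

If $B$ misses $\Omega_i$, then $Y_{i,j}(B)=\{0\}$. Otherwise, in the variable $t=t_{i,k}-t_{i,k}(z_i)$, each factor $W_j(t_{i,k}(B))$ is one of the four spaces

$$\mathbb P_{n-1},\qquad\mathbb P_{n-1}+\mathbb R\,t_+^{n-1},\qquad\operatorname{span}\{t_+,\dots,t_+^{n-1}\},\qquad\operatorname{span}\{t_-,\dots,t_-^{n-1}\}.$$

All four are dilation invariant. After $B$ is rescaled to the unit ball $B_1$, the space $Y_{i,j}(B)$ therefore becomes $X_i(\cdot-z_i)|_{B_1}$ with $|z_i|\le\frac12$. Here $X_i$ belongs to a finite list of finite-dimensional spaces of continuous functions on $\mathbb R^d$. Their elements are polynomials on each orthant of the coordinate directions of patch $i$.

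Fix $X_1,\dots,X_M$ and consider the map

$$X_1\times\dots\times X_M\to L_2(B_1),\qquad(y_i)\mapsto\sum_iy_i(\cdot-z_i).\tag{3.3}$$

It depends continuously on $(z_i)$, which ranges over a compact set. We claim that its rank is constant on that set.

In the separated case all $z_i$ coincide, and the sum is a polynomial on each of finitely many cones with this apex. It vanishes on $B_1$ if and only if $\sum y_i=0$ on $\mathbb R^d$. This condition does not involve the apex.

In the transversal case, let $(y_i)$ lie in the kernel. The common facet of two adjacent orthants of patch $i$ contains interior points in $B_1$ that lie on no orthant boundary of another patch. Near such a point, $y_i(\cdot-z_i)$ is minus the sum of the other terms, and so it is a polynomial. Thus $y_i$ is a single polynomial on $\mathbb R^d$. The polynomials in $X_i$ form a translation invariant space: it is $\{0\}$, or it consists of all polynomials of degree less than $n$ in each $t_{i,k}$. So the dimension of the kernel does not depend on $(z_i)$.

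By continuity and constancy of the rank, the smallest nonzero singular value of (3.3) is bounded below. The pseudo-inverse defines the $R_i$, and (3.2) follows from the equivalence of norms on $X_i$. □

## 4 A Multilevel Dual Frame

### 4.1 Construction

In this subsection we assume the hypothesis of Lemma 3.2. For $j\ge j_0-1$, a *node* $\nu$ of level $|\nu|=j$ is a point $x_\nu$ of the lattice $\rho d^{-1/2}2^{-j}\mathbb Z^d$, labelled with its level. On each level we fix a partition of unity by nonnegative functions $\chi_\nu\in C_c^\infty(B(x_\nu,\rho2^{-j}))$ with $|\nabla^m\chi_\nu|\lesssim2^{jm}$.

Let $P_\nu u$ be the $L_2$-projection of $u|_{B_\nu}$ onto $Y_j(B_\nu)$, where $B_\nu:=B(x_\nu,2\cdot2^{-j})$, and set

$$\Pi_ju:=\sum_{|\nu|=j}\chi_\nu P_\nu u.$$

Note that $\Pi_{j_0-1}=0$.

Now let $|\nu|=j\ge j_0$. We write $\nu'\sim\nu$ if $|\nu'|=j-1$ and $\chi_\nu\chi_{\nu'}\ne0$. Let $B_\nu^*$ and $R_{i,\nu}$ be the ball and the maps of Lemma 3.2 at $x_\nu$, and let $\hat B_\nu:=B(x_\nu,7\cdot2^{-j})$. For $\nu'\sim\nu$ we have $B_\nu^*\subset B_\nu\cap B_{\nu'}$ and $B_\nu\cup B_{\nu'}\subset\hat B_\nu$. By (3.1) we may define

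$$a_{i,\nu}(u):=\chi_\nu\sum_{\nu'\sim\nu}\chi_{\nu'}R_{i,\nu}(P_\nu u-P_{\nu'}u),\qquad e_\nu(u):=2^j\operatorname{dist}_{L_2(\hat B_\nu)}\big(u,Y_{j-1}(\hat B_\nu)\big).$$

The function $a_{i,\nu}(u)$ is continuous, vanishes outside $\Omega_i$ and depends linearly on $u$, while $e_\nu$ is a seminorm. By construction,

$$\sum_{|\nu|=j}\sum_{i=1}^Ma_{i,\nu}(u)=\Pi_ju-\Pi_{j-1}u.\tag{4.1}$$

By (3.1), both $\|u-P_\nu u\|_{L_2(B_\nu)}$ and $\|u-P_{\nu'}u\|_{L_2(B_{\nu'})}$ are at most $2^{-j}e_\nu(u)$. Hence (3.2) gives, off the planes of patch $i$,

$$|\nabla^ma_{i,\nu}(u)|\lesssim2^{j(m-1+d/2)}e_\nu(u),\qquad0\le m\le n.\tag{4.2}$$

From now on all nodes have level at least $j_0$. For a set $S$ of nodes, put

$$e_S(u):=\Big(\sum_{\nu\in S}e_\nu(u)^2\Big)^{1/2},\qquad(\tilde F_Su)_\lambda:=\sum_{\nu\in S}\langle a_{i,\nu}(u),\tilde\psi_\lambda\rangle,\quad\lambda\in L^{(i)}.$$

We write $\tilde F$ when $S$ is the set of all nodes. The next two lemmas use the summable sequences

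$$\alpha_p:=\begin{cases}2^p,&p\le0,\\2^{-p(n-3/2)},&p>0,\end{cases}\qquad\beta_q:=\begin{cases}2^q,&q\le0,\\2^{-q(n-1)},&q>0.\end{cases}$$

**Lemma 4.1** *For $v=\sum_{|\mu|=\ell}c_\mu\psi_\mu$ we have*

$$\Big(\sum_{|\nu|=\ell+p}e_\nu(v)^2\Big)^{1/2}\lesssim\alpha_p\|\mathbf c\|_{\ell_2}.\tag{4.3}$$

*For the full knots, the left-hand side vanishes if $p\ge2$. Moreover, $\sum_\nu e_\nu(u)^2\lesssim\|u\|_H^2$ for all $u\in H$.*

Proof: For $p\le0$, use $\|v\|_{L_2}\lesssim2^{-\ell}\|\mathbf c\|_{\ell_2}$ and the bounded overlap of the balls $\hat B_\nu$ on one level. The statement on the full knots follows from $\psi_\mu\in V_{i,\ell+1}$ for $\mu\in L^{(i)}$.

For $p>0$ it suffices to treat the reduced knots, which give the smaller spaces. We have the following locality property:

$$e_\nu(\psi_\mu)\ne0,\ |\nu|>|\mu|\ \Longrightarrow\ \hat B_\nu\text{ meets }\operatorname{supp}\psi_\mu\text{ and a knot plane of }V_{i,|\mu|+1}.\tag{4.4}$$

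So each $\mu$ interacts with $O(2^{p(d-1)})$ nodes of level $j=\ell+p$, and each such node with $O(1)$ indices $\mu$.

To bound $e_\nu(\psi_\mu)$, interpolate $\psi_\mu\circ\kappa_i$ on the box $\prod_k\overline{t_{i,k}(\hat B_\nu)\cap(0,1)}$ by a polynomial, using $n$ equispaced points per direction, endpoints included. The interpolant inherits the zero boundary values, so it defines an element of $Y_{i,j-1}(\hat B_\nu)$. The univariate interpolation operators are uniformly bounded and reproduce $\mathbb P_{n-2}$. By (2.1), the maximum error is thus $\lesssim2^{-j(n-1)}2^{\ell(n-2+d/2)}$. This gives $e_\nu(\psi_\mu)\lesssim2^{-p(n-2+d/2)}$, and therefore

$$\sum_{|\nu|=\ell+p}e_\nu(v)^2\lesssim2^{p(d-1)}2^{-2p(n-2+d/2)}\|\mathbf c\|_{\ell_2}^2=\alpha_p^2\|\mathbf c\|_{\ell_2}^2.$$

Finally, every $u\in H$ has a representation of norm $\lesssim\|u\|_H$. Splitting it into levels and applying (4.3) and Young's inequality proves the last claim. □

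**Lemma 4.2** (i) *If all nodes of $S$ have level $j$, then the entries of $\tilde F_Su$ on level $j+q$ have $\ell_2$-norm $\lesssim\beta_qe_S(u)$.*

(ii) *For every $S$ we have $\|\tilde F_Su\|_{\ell_2}\lesssim e_S(u)$, and $\tilde F$ is a dual frame.*

(iii) *For finite $S$ and $0<r\le\bar s$ we have $\|\tilde F_Su\|_{\mathcal A^r}\lesssim\tau(S)^re_S(u)$.*

Proof: (i) By (4.2) and bounded overlap,

$$\Big\|\sum_{\nu\in S}a_{i,\nu}(u)\Big\|_{L_2}\lesssim2^{-j}e_S(u).\tag{4.5}$$

Since $\{2^{-|\lambda|}\tilde\psi_\lambda\}$ is a Riesz basis of $L_2(\Omega_i)$, this settles the case $q\le0$.

Let $q>0$ and $\ell:=j+q$. There are projectors onto the splines of order $n$ with knots in $2^{-\ell}\mathbb Z$ that are uniformly bounded in $C[0,1]$ and have error $\lesssim2^{-\ell n}\|f^{(n)}\|_\infty$ on $W_\infty^n(0,1)$, see [14, Chapter 6]. Subtracting the linear interpolant of the endpoint values gives projectors $T_\ell$ onto $V_\ell$ with the same properties on functions that vanish at $0$ and $1$.

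The error bound persists for such $f\in C^{n-2}[0,1]$ that are only piecewise smooth, with breakpoints in $2^{-j}\mathbb Z$ and $f^{(n)}$ taken piecewise. Indeed, one first subtracts an element of $V_\ell$ whose $(n-1)$-st derivative has the same jumps.

Along every axis-parallel segment in $\bar\square$, the function $a_{i,\nu}(u)\circ\kappa_i$ is of this kind. Telescoping $\mathrm{id}-T_\ell^{\otimes d}$ over the directions and using (4.2), we obtain

$$\operatorname{dist}_{L_\infty}(a_{i,\nu}(u),V_{i,\ell})\lesssim2^{-qn}2^{j(d/2-1)}e_\nu(u).$$

For $|\lambda|=\ell$, the function $\tilde\psi_\lambda$ annihilates $V_{i,\ell}$. So (2.1) yields

$$|\langle a_{i,\nu}(u),\tilde\psi_\lambda\rangle|\lesssim2^{-q(n-1+d/2)}e_\nu(u).$$

Each $\nu$ interacts with $O(2^{qd})$ indices $\lambda$, and each $\lambda$ with $O(1)$ nodes. This proves (i).

(ii) Write $\tilde F_Su=\sum_q\mathbf c^q$, where $\mathbf c^q$ collects the terms with $|\lambda|=|\nu|+q$. For fixed $q$, nodes of different levels contribute to different levels. Hence $\|\mathbf c^q\|_{\ell_2}\lesssim\beta_qe_S(u)$, which proves the bound. By Lemma 4.1, $\tilde F$ is bounded on $H$.

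By (4.5), $u_i:=\sum_\nu a_{i,\nu}(u)$ converges in $L_2(\Omega_i)$. Its wavelet coefficients are the entries of $\tilde Fu$ on $L^{(i)}$. Moreover, $\|u-\Pi_ju\|_{L_2}\lesssim2^{-j}\|u\|_H$, so (4.1) gives $\sum_iu_i=u$.

(iii) By Lemma 2.2, $\sum_{q\le m}\mathbf c^q$ is supported on an aggregated tree of size $\lesssim2^{md}\tau(S)$ for each $m\ge0$. The remainder has norm $\lesssim2^{-md\bar s}e_S(u)$. Together with (ii), this shows

$$\sigma_N(\tilde F_Su)\lesssim\min\Big\{1,\Big(\frac{\tau(S)}{N+1}\Big)^{\bar s}\Big\}\,e_S(u).\qquad\square$$

### 4.2 Optimality

**Theorem 4.1** *Let the covering be separated or transversal, and construct $\tilde F$ with the full knots. Then*

$$\|\tilde Fv\|_{\mathcal A^{\bar s}}\lesssim N^{\bar s}\|v\|_H\qquad\text{for all }v\in\Sigma_N,\tag{4.6}$$

*and $\tilde F$ is $s$-optimal for every $0<s<\bar s$. In particular, this holds if all patches have rational vertices.*

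Proof: Let $v=\mathbf v^T\Psi$ with $\mathbf v$ supported on an aggregated tree of size at most $N$, and let $S:=\{\nu:e_\nu(v)\ne0\}$. If all wavelets occurring in $v$ whose supports meet $\hat B_\nu$ have level at most $|\nu|-2$, then $e_\nu(v)=0$. So for every $\nu\in S$ there is $\mu\in\operatorname{supp}\mathbf v$ with $|\nu|\le|\mu|+1$ and $|x_\nu-x_\mu|\lesssim2^{-|\nu|}$. By Lemma 2.2, $\tau(S)\lesssim N$.

By (4.2), $\tilde Fv=\tilde F_Sv$. By Lemma 4.1, $e_S(v)\lesssim\|v\|_H$, however large $\|\mathbf v\|_{\ell_2}$ may be. Lemma 4.2(iii) now gives (4.6). The remaining claims follow from Lemmas 2.1(ii) and 3.1(ii). □

Recall from [9, 15] that $\mathbf Q$ is *$s^*$-compressible* if there are matrices $\mathbf Q_j$ with at most $c_j2^j$ nonzero entries per column such that $\sum c_j<\infty$ and $\sum2^{sj}\|\mathbf Q-\mathbf Q_j\|<\infty$ for all $s<s^*$.

**Theorem 4.2** *For every covering as in Section 2.1 there is an admissible projector that is $s^*$-compressible and bounded on $\mathcal A^s$ for all $0<s<s^*$, where $s^*=\min\{\bar s,s_1\}$. If the covering is separated or transversal, there is one with $s^*=\bar s$.*

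Proof: Define $\mathbf Q$ by (2.2), using the reduced knots for the first statement and the full knots for the second. The former is possible by Lemma 3.1(i).

*Boundedness.* For the full knots this follows from Theorem 4.1. For the reduced knots, let $\mathbf v$ be supported on an aggregated tree of size $N$, and let $v:=\mathbf v^T\Psi$. For $m\ge0$ put

$$S_m:=\{\nu:\ e_\nu(\psi_\mu)\ne0\text{ for some }\mu\in\operatorname{supp}\mathbf v\text{ with }|\nu|\le|\mu|+m\},$$

and put $S_{-1}:=\emptyset$.

Consider the nodes of $S_m$ of level at least $\ell$. Those belonging to some $\mu$ with $|\mu|\ge\ell$ are covered by $O(\tau_\ell(\operatorname{supp}\mathbf v))$ balls of radius $2^{-\ell}$. By (4.4), those belonging to a given $\mu$ with $\ell-m\le|\mu|<\ell$ are covered by $O(2^{(\ell-|\mu|)(d-1)})$ such balls. Summation gives $\tau(S_m)\lesssim2^{m(d-1)}N$.

At a node $\nu\notin S_{m-1}$, $m\ge1$, only indices with $|\nu|-|\mu|\ge m$ contribute to $e_\nu(v)$. By (4.3),

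$$e_{S_m\setminus S_{m-1}}(v)\lesssim2^{-m(n-3/2)}\|\mathbf v\|_{\ell_2},\qquad m\ge0.$$

For $r<s^*$, Lemma 4.2(iii) yields

$$\|\tilde F_{S_m\setminus S_{m-1}}v\|_{\mathcal A^r}\lesssim2^{-m(d-1)(s_1-r)}N^r\|\mathbf v\|_{\ell_2}.$$

These vectors sum to $\mathbf Q\mathbf v$, so parts (i) and (iii) of Lemma 2.1 apply.

*Compressibility.* Write $\mathbf Q=\sum_{p,q\in\mathbb Z}\mathbf Q^{p,q}$, where $\mathbf Q^{p,q}$ collects the terms $\langle a_{i,\nu}(\psi_\mu),\tilde\psi_\lambda\rangle$ with $|\nu|=|\mu|+p$ and $|\lambda|=|\nu|+q$. This matrix shifts levels by $p+q$. Hence (4.3) and Lemma 4.2(i) give $\|\mathbf Q^{p,q}\|\lesssim\alpha_p\beta_q$. For the full knots, it vanishes when $p\ge2$. Put

$$k(p,q):=(d-1)p_++dq_++(p_-+q_-)/s^*.$$

In both cases $\|\mathbf Q^{p,q}\|\lesssim2^{-s^*k(p,q)}$, and each column has $O(2^{k(p,q)})$ nonzero entries. There are $O(J^2)$ pairs with $k(p,q)\le J$. Retaining these gives $O(J^22^J)$ entries per column and an error $O(J^22^{-s^*J})$. For large $j$, the choice $J=j-4\log_2j$ defines the required $\mathbf Q_j$. □

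Theorem 4.2 supplies both hypotheses on $\mathbf Q$ in [9, Theorem 6.2], in the stated range of rates. For separated or transversal coverings, Theorem 4.1 allows the benchmark $\|\mathbf u\|_{\mathcal A^s}$ used there to be replaced by $\|u\|_{\mathcal E^s}$. The hypotheses of [9] on $\mathbf A$, the nonlinearity, the data and the quadrature are not affected, and we do not analyze the cost of computing the entries of $\mathbf Q$.

## 5 Nearly Matching Grids

From now on the patches are translates $\Omega_i=\theta_i+\square$, and we write $x=(x_1,x')$.

### 5.1 A Lower Bound for All Representations

Fix $\xi\in C_c^\infty(-1,1)$. For $t_0\in\mathbb R$, $0<\eta\le2^{-j_0}$ and $z\in H$, let

$$\Lambda z(x'):=\eta^{-1/2}\int\xi^{(n-2)}\Big(\frac{t-t_0}\eta\Big)\,\partial_1z(t,x')\,dt.$$

**Lemma 5.1** *Let $0<r<s_1$ and $z=\mathbf c^T\Psi$. Suppose that the slab $|x_1-t_0|<\eta$ contains no facet of a patch on which $\mathbf c$ has nonzero entries. If $|\Lambda z|\ge A$ almost everywhere on a cube $U\subset\mathbb R^{d-1}$, then*

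$$A\,|U|^{1/2+r}\lesssim\eta^{(d-1)r}\|\mathbf c\|_{\mathcal A^r},$$

*uniformly in $t_0$, $\eta$ and $U$.*

Proof: By the Cauchy–Schwarz inequality, $\|\Lambda v\|_{L_2(\mathbb R^{d-1})}\lesssim\|v\|_H$ for all $v\in H$. Let $2^{-J-1}<\eta\le2^{-J}$. Inside the slab, the relevant wavelets belong to $W_\infty^{n-1}$ as functions of $x_1$. For $|\lambda|=\ell\le J$, we integrate by parts $n-2$ times and use (2.1) to get

$$|\Lambda\psi_\lambda|\lesssim(2^\ell\eta)^{n-3/2}\,2^{\ell(d-1)/2}.$$

The nonzero functions $\Lambda\psi_\lambda$ of level $\ell$ have supports of diameter $\lesssim2^{-\ell}$ and of bounded overlap. For any coefficients $b_\lambda$ on the relevant patches, therefore,

$$\Big\|\Lambda\sum_{|\lambda|=\ell}b_\lambda\psi_\lambda\Big\|_{L_2}\lesssim2^{-(J-\ell)(n-3/2)}\|\mathbf b\|_{\ell_2}.\tag{5.1}$$

Choose $\epsilon>0$ with $(d-1+\epsilon)r<n-\frac32$. For $j_0\le\ell\le J$, let $\mathcal T_\ell$ be a best aggregated tree for $\mathbf c$ of size at most

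$$N_\ell:=\big\lfloor c\,|U|\,2^{\ell(d-1)-\epsilon(J-\ell)}\big\rfloor.$$

Project the supports of the wavelets in $\mathcal T_\ell$ of level at least $\ell$ onto $\mathbb R^{d-1}$. The projections cover a set of measure $\lesssim N_\ell2^{-\ell(d-1)}\le c|U|2^{-\epsilon(J-\ell)}$. For a small fixed $c$, removing these sets for all $\ell$ leaves a set $G\subset U$ with $|G|\ge|U|/2$. On $G$,

$$\Lambda z=\sum_{\ell<J}\Lambda\sum_{|\lambda|=\ell,\ \lambda\notin\mathcal T_\ell}c_\lambda\psi_\lambda+\Lambda\sum_{|\lambda|\ge J,\ \lambda\notin\mathcal T_J}c_\lambda\psi_\lambda.$$

Applying (5.1) to the first terms and the boundedness of $\Lambda$ to the last, we find

$$A|U|^{1/2}\lesssim\sum_{\ell\le J}2^{-(J-\ell)(n-3/2)}\sigma_{N_\ell}(\mathbf c)\lesssim|U|^{-r}2^{-J(d-1)r}\|\mathbf c\|_{\mathcal A^r}\sum_{m\ge0}2^{-m(n-3/2-(d-1+\epsilon)r)}.$$

The series converges by the choice of $\epsilon$. □

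As a first application, we show that a fixed partition of unity cannot replace the construction of Section 4.

**Remark 5.1** *Let $n\ge3$, $\Omega_1=\square$ and $\Omega_2=(\vartheta,0,\dots,0)+\square$ with $0<\vartheta<1$. Let $\omega_1,\omega_2\in C^1(\bar\Omega)$ be a subordinate partition of unity. Then the projector of the dual frame $u\mapsto(\langle\omega_iu,\tilde\psi_\lambda\rangle)_{i,\,\lambda\in L^{(i)}}$ is unbounded on $\mathcal A^r$ for all $r>\frac1{2(d-1)}$.*

Proof: For large $j$, choose $v\in V_{1,j}$ that equals $(1-x_1)_+$ near $\{1\}\times U$, for some cube $U$. Take $t_0=1$ and $\xi^{(n-3)}(0)=1$. Since $\omega_2=1$ for $x_1\ge1$, we get $|\Lambda(\omega_2v)|=\eta^{1/2}(1+O(\eta))$ on $U$. Apply Lemma 5.1 to the coefficients of $\omega_2v$ on patch 2, and let $\eta\to0$. These coefficients are not in $\mathcal A^r$ for $\frac1{2(d-1)}<r<s_1$, hence for no larger $r$ either. Yet $v$ has a finitely supported representation. □

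### 5.2 Differences of Displaced B-Splines

Let $\Omega_1\cap\Omega_2\ne\emptyset$, and let the first coordinate $\vartheta$ of $\theta_2-\theta_1$ be non-dyadic. Put

$$\delta_j:=\operatorname{dist}(2^j\vartheta,\mathbb Z)>0,\qquad\gamma:=(d-1)(s_1-s_0)=\min\{1,n-\tfrac32\}.$$

Fix an open box $I\times U_0\subset\Omega_1\cap\Omega_2$ such that the slab $I\times\mathbb R^{d-1}$ contains no facet of any patch.

**Lemma 5.2** *Let $j$ be large, $\delta:=\delta_j$ and $N:=j^{d-1}$. Assume that $\delta^{2\gamma}\ge1/j$ or that $\theta_2-\theta_1=(\vartheta,0,\dots,0)$. For every interval $I'\subset I$ of length $(n+4)2^{-j}$ there is a function $w=\mathbf w^T\Psi$, supported in $I'\times U_0$, with the following properties.*

(i) *$\mathbf w$ is supported on an aggregated tree of size $\lesssim N$. Moreover, $\|\mathbf w\|_{\ell_2}\lesssim1$ and $\|w\|_H\lesssim\delta^\gamma$.*

(ii) *If $\mathbf c^T\Psi=w$ on $I'\times U_0$ and $0<r<s_1$, then*

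$$\|\mathbf c\|_{\mathcal A^r}\gtrsim N^r\delta^{(d-1)(s_1-r)}=N^r\delta^{\gamma-(d-1)(r-s_0)}.\tag{5.2}$$

Proof: Let $h:=2^{-j}$ and $\eta:=\delta h$. After possibly interchanging the two patches, we find $t_0$ with $[t_0-h,t_0+(n+1)h]\subset I'$ such that $x_1=t_0$ is a knot plane of $V_{1,j}$ and $x_1=t_0+\eta$ is a knot plane of $V_{2,j}$.

Choose a closed cube $U_1\subset U_0$ of side $jh$. Let $g_i(x')$ be the sum of those tensor product B-splines on the level $j$ grid of patch $i$ that are supported in $U_1$. Then $0\le g_i\le1$ and $|\nabla g_i|\lesssim1/h$, and $g_i=1$ on the concentric cube $U$ of side $(j-2n)h$. With the cardinal B-spline $\varphi$ of order $n$ on $[0,n]$, define

$$w:=D\Big[\varphi\Big(\frac{x_1-t_0}h\Big)g_1(x')-\varphi\Big(\frac{x_1-t_0}h-\delta\Big)g_2(x')\Big],\qquad D:=h^{1-d/2}N^{-1/2}.$$

(i) The two terms lie in $V_{1,j}$ and $V_{2,j}$ and have $H$-norm $\lesssim1$. Let $\mathbf w$ consist of their basis coefficients. Only levels $\ell<j$ occur, and Assumption 2.1(ii) gives $\tau_\ell(\operatorname{supp}\mathbf w)\lesssim(1+j2^{\ell-j})^{d-1}$. Thus $\tau(\operatorname{supp}\mathbf w)\lesssim j+j^{d-1}\lesssim N$.

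Since $\|\varphi-\varphi(\cdot-\delta)\|_{H^1(\mathbb R)}\lesssim\delta^\gamma$, the set $\mathbb R\times U$ contributes $O(\delta^{2\gamma})$ to $\|w\|_H^2$. The rest contributes $O(|U_1\setminus U|/|U_1|)=O(1/j)$. If the offset is $(\vartheta,0,\dots,0)$, then $g_1=g_2$, and the rest is $O(\delta^{2\gamma})$ as well.

(ii) Take $\xi\in C_c^\infty(0,1)$ with integral 1. On $(t_0,t_0+\eta)\times U$ we have $\partial_1^{n-1}w=Dh^{1-n}$. Hence $|\Lambda w|=Dh^{-1/2}\delta^{n-3/2}$ on $U$. Since $|U|\eqsim Nh^{d-1}$, Lemma 5.1 gives (5.2). □

## 6 The Characterization for Translated Patches

**Theorem 6.1** *Let $\Omega_i=\theta_i+\square$, and assume that any two patches either overlap or have disjoint closures. Consider the condition*

(a) *Whenever $\Omega_i\cap\Omega_{i'}\ne\emptyset$, every coordinate of $\theta_i-\theta_{i'}$ is dyadic or far.*

*Each of the following statements, for any fixed $s$ in the indicated range, is equivalent to* (a).

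(b) *There is an $s$-optimal dual frame* $(s_0<s<\bar s)$.

(c) *Every $u\in\mathcal E^s$ has a representation in $\mathcal A^s$* $(s_0<s<\min\{s_1,\bar s\})$.

(d) *There is an admissible projector that is bounded on $\mathcal A^s$* $(s_1<s<\bar s)$.

*If* (a) *fails, then* (b) *fails for all $s>s_0$, and* (d) *fails for all $s>s_1$.*

The ranges in (b) and (c) are nonempty exactly when $n-1<3d/2$, and the range in (d) exactly when $n-1<d/2$. For $n=2$ we have $s_0=0$.

Proof: By Lemma 3.1(iii) and Theorem 4.1, condition (a) implies the other three statements.

Suppose that (a) fails. After relabelling patches and coordinates, we are in the situation of Section 5.2 with $\liminf\delta_j=0$. We have $\delta_{j+1}=2\delta_j$ whenever $\delta_j\le\frac14$. So for each $\epsilon\in(0,\frac14]$ there are infinitely many $j$ with $\epsilon/2<\delta_j\le\epsilon$. We can therefore choose levels $j_k$, with $j_1$ large and $j_{k+1}\ge2j_k$, such that

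$$\epsilon_k:=\delta_{j_k}\to0,\qquad\epsilon_k^{2\gamma}\ge1/j_k.$$

Let $w_k=\mathbf w_k^T\Psi$ be the functions of Lemma 5.2 for pairwise disjoint intervals $I_k'$, and let $N_k:=j_k^{d-1}$.

*Failure of* (b). Let $\tilde F$ be $s$-optimal, and choose $s_0<r<\min\{s,s_1\}$. By Lemma 5.2(i), $\|w_k\|_H\lesssim\epsilon_k^\gamma$ and $\|w_k\|_{\mathcal E^s}\lesssim N_k^s\epsilon_k^\gamma$. So (2.3) gives $\|\tilde Fw_k\|_{\mathcal A^r}\lesssim N_k^r\epsilon_k^\gamma$. This contradicts (5.2) as $k\to\infty$.

*Failure of* (c). Put

$$u:=\sum_kN_k^{-s}\epsilon_k^{-\gamma}w_k.\tag{6.1}$$

The $k$-th partial sum lies in $\Sigma_{CN_k}$ and has error $\lesssim N_{k+1}^{-s}$, so $u\in\mathcal E^s$. The supports are disjoint. Hence, by (5.2), every representation $\mathbf c$ of $u$ satisfies

$$\|\mathbf c\|_{\mathcal A^r}\gtrsim N_k^{r-s}\epsilon_k^{-(d-1)(r-s_0)}\qquad\text{for all }k,\quad0<r<s_1.\tag{6.2}$$

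For $r=s$ the right-hand side is unbounded.

*Failure of* (d). Let $\mathbf Q$ be admissible and bounded on $\mathcal A^s$, $s>s_1$. Then $\mathbf Q\mathbf w_k$ represents $w_k$, and $\|\mathbf Q\mathbf w_k\|_{\mathcal A^s}\lesssim N_k^s$. By (2.2), $\|\mathbf Q\mathbf w_k\|_{\ell_2}\lesssim\epsilon_k^\gamma$. For $r<s_1$, (5.2) and (2.3) give

$$\epsilon_k^{(d-1)(s_1-r)}\lesssim\epsilon_k^{\gamma(1-r/s)}.$$

For $r$ close to $s_1$ the exponent on the left is the smaller one, which contradicts $\epsilon_k\to0$. □

The proof of Lemma 5.1 uses only the cardinality of the sets $\mathcal T_\ell$. The last argument therefore applies to unstructured $N$-term approximation as well. If (a) fails, no admissible projector is bounded on $\ell_\tau^w(L)$ for $1/\tau>s_1+1/2$. This includes the orthogonal projector considered in [15].

Our last result shows that the exponent of the rate can drop.

**Theorem 6.2** *Let $n=2$, $M=2$, $\Omega_1=\square$ and $\Omega_2=\theta+\square$ with $\theta\in(-1,1)^d$.*

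(i) *For almost every $\theta$ and every $0<s<1/d$, there is $u\in\mathcal E^s$ that has no representation in $\mathcal A^r$ for any $r>s/2$.*

(ii) *For $\theta=(\sum_{k\ge1}2^{-k^2},0,\dots,0)$, there is $u\in\bigcap_{s>0}\mathcal E^s$ that has no representation in $\mathcal A^r$ for any $r>0$.*

Proof: The domain is star-shaped with respect to a ball and hence Lipschitz, so Assumption 2.1(iii) holds by Remark 2.1. We have $s_0=0$, $s_1=\frac1{2(d-1)}$ and $\gamma=\frac12$.

(i) Cut the binary digits of $\vartheta$, from the third on, into consecutive blocks, where the block following position $j$ has length $\lceil\log_2j\rceil$. For random $\vartheta$, this block consists of zeros with probability at least $1/(2j)$, and then $\delta_j\le1/j$. These events are independent. The $m$-th block starts at a position $O(m\log m)$, so their probabilities have a divergent sum. By the Borel–Cantelli lemma, almost every $\vartheta$ has $j\delta_j\le1$ infinitely often.

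For non-dyadic $\vartheta$, the sequence $j\delta_j$ is unbounded and grows by at most a factor 4 per step. So $1<j\delta_j\le4$ infinitely often. Choose the levels $j_k$ in (6.1) among these. Then (6.2) gives $\|\mathbf c\|_{\mathcal A^r}\gtrsim N_k^{2r-s}$, which is unbounded for $s/2<r<s_1$. This interval is nonempty, and the classes $\mathcal A^r$ decrease with $r$.

(ii) For $j_k:=k^2$ we have $0<\epsilon_k:=\delta_{j_k}\le4^{-k}$. Take the functions $w_k$ of Lemma 5.2 for disjoint intervals, $k\ge k_0$, and put

$$u:=\sum_{k\ge k_0}2^{-\sqrt k}\epsilon_k^{-1/2}w_k.$$

The $k$-th partial sum lies in $\Sigma_N$ with $N\lesssim k^{2d-1}$, and its error decays faster than every power of $k$. So $u\in\mathcal E^s$ for all $s$. By (5.2), every representation of $u$ satisfies $\|\mathbf c\|_{\mathcal A^r}\gtrsim2^{-\sqrt k}4^{kr}$ for all $k\ge k_0$ and $0<r<s_1$. The right-hand side is unbounded. □

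Several cases are not decided here. We have not treated curved patches, the endpoint $s=s_1$ in Theorem 6.1(d), or the rates $s\le s_0$ for $n\ge3$ when (a) fails. Nor do we know the exact loss of rate for a typical offset: Theorem 6.2(i) shows only that it can be at least one half.
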